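\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dsum}{d_{\mathrm{sum}}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\alg}{\textsc{GroupSample}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Locality Determines the Price of Adaptation\\ in Non-Stationary and Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed bandits over $N$ steps with side information and arbitrarily changing rewards. If the optimal arm switches an unknown number of times, a learner can do nearly as well as if it knew that number. For general policy classes, adapting to unknown complexity has a polynomial price. We show that these facts are the two ends of a scale governed by how many parameters of the policy each decision reads. Suppose that a decision reads one entry from each of $q$ unknown tables with $S$ constant pieces, and that the regret must be $\widetilde O(\sqrt{KN})$ when $S=1$. Then the optimal regret is $\widetilde\Theta(S^{q/(q+1)}\sqrt{KN})$, whereas $\widetilde O(\sqrt{SKN})$ is possible when $S$ is known. More generally, for \emph{every} pattern in which decisions read at most polylogarithmically many parameters, we determine the Pareto frontier of model selection up to logarithmic factors, in the worst case over the maps from parameters to arms. Regret $b$ against fixed arms is compatible with regret $R\ge b$ against the model exactly when the time steps can be split into groups that cost at most $b$ each, and at most $R$ in total, to learn separately.
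\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner picks one of $K$ arms in each of $N$ steps and sees only the reward of that arm. When the rewards change over time or with side information, the natural benchmark is a sequence of arms. The attainable regret then depends on how complicated that sequence is, which the learner rarely knows.

The best understood measure of complexity is the number of switches $S$. With $S$ known, EXP3.S has regret $\widetilde O(\sqrt{KN(S+1)})$ \citep{ACFS}. \citet{AGO} removed the need to know $S$ when it counts changes of the reward distributions. \citet{AGL} proposed to measure hardness by the sequence of optimal arms alone, and obtained the same rate for an unknown number of switches in that sequence; see also the parallel work of \citet{SK}. After a partial result of \citet{QW}, \citet{Zhang} extended this to all switching comparators against an oblivious adversary. Adapting to the number of switches is therefore free, up to logarithmic factors.

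\citet{FKL20} asked whether the same is true for general policy classes, with $S$ replaced by the logarithm of the size of the class. \citet{MZ} showed that it is not. They proved that regret $O(\sqrt N)$ against a small class can force regret $\Omega(S\sqrt N)$ against a large one, for adaptive adversaries and for proper algorithms in stochastic environments, and they gave a weaker impossibility result for improper algorithms. Positive results for contextual bandits have typically relied on assumptions about the rewards and contexts \citep[e.g.,][]{FKL19}. This leaves open which property of switching sequences makes adaptation free, and what happens between the rates $\sqrt S$ and $S$.

We answer these questions for policies in which each decision reads only a few parameters. A switching sequence reads one, the arm of the current segment. A recommender that combines a user embedding with an item embedding reads two. We prove three results, all for arbitrary rewards chosen by an oblivious adversary.

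\begin{itemize}
\item \emph{A characterization} (Theorem~\ref{thm:char}). For any pattern of reads, we express the optimal trade-off between the regrets against simple and complex policies as the value of an explicit partition problem. The trade-off is attained for several models at once.
\item \emph{A hierarchy of exponents} (Theorem~\ref{thm:tables}). With $q$ reads from tables that have $S$ constant pieces, the optimal adaptive regret is $S^{q/(q+1)}\sqrt{KN}$ up to logarithmic factors. The case $q=1$ contains the rates of \citet{AGL} and \citet{Zhang}. Two reads already cost $S^{2/3}$, and $\log S$ reads cost the full factor $S$. The lower bound applies to all algorithms and to dynamic regret.
\item \emph{A general upper bound} (Theorem~\ref{thm:main}). If a comparator is described piece by piece, then only the longest piece of the description enters the regret linearly. The total length enters through its square root.
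\end{itemize}

Our algorithm takes its outer structure from \citet{Zhang}: challengers try to beat a main learner, and their observed gains pay for doubling its learning rate. It also inherits randomly scheduled exploration from \citet{AGO} and \citet{AGL}. Those methods try single arms on time intervals. Our challengers learn whole policies on random samples of groups of steps, and the analysis tracks the complexity of each group. The lower bound shows that nothing better is possible. When no cheap grouping exists, we extract a set of steps whose small subsets all read many parameters. On this set we hide the optimal arms with a hash function in the style of \citet{Siegel}. As in \citet{MZ}, the learner must then choose between a safe arm and costly informative ones.

\subsection{Notation}
We write $[K]=\{1,\ldots,K\}$ and $\one\{\cdot\}$ for an indicator. The letter $c_0$ denotes a positive universal constant. The notation $\widetilde O$ hides factors polynomial in $M$ and in the logarithms of $q,N,X$ and $|\Sigma|$, which are defined below. In $\widetilde O_q$ the polynomial may depend on $q$.

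\section{Problem setting}\label{sec:setting}

There are $K\ge2$ arms and a known horizon $N$. At step $n$ the learner sees a context, plays $A_n\in[K]$, and observes $r_n(A_n)$. The vectors $r_n\in[0,1]^K$ are independent over $n$, with means $g_n$. The contexts and the distributions are arbitrary but fixed before the game, so deterministic adversarial rewards are included. The regret against a sequence $u\in[K]^N$ is
\[
R_N(u)=\sum_{n=1}^N\big(g_n(u_n)-g_n(A_n)\big).
\]
If $u_n$ is an optimal arm for every $n$, this is the \emph{dynamic regret}. A policy $\pi$ recommends an arm $\pi(n)$ that the learner can compute at step $n$. We identify it with its sequence of recommendations.

A \emph{model} consists of a finite set $V$ of cells, a finite alphabet $\Sigma$, read sets $e_n\subseteq V$ with $1\le|e_n|\le q$, and decoders $f_n:\Sigma^{e_n}\to[K]$. The context at step $n$ includes $e_n$ and $f_n$. The policies of the model are the $K$ constant policies and
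\[
\pi_z(n)=f_n\big((z_v)_{v\in e_n}\big),\qquad z\in\Sigma^V .
\]
We call $(e_1,\ldots,e_N)$ the \emph{access pattern}, and we discard cells that are never read. For $C\subseteq[N]$, let
\[
V(C)=\bigcup_{n\in C}e_n,\qquad \rho(C)=\sqrt{K\,|C|\,|V(C)|}.
\]
Up to logarithmic factors, $\rho(C)$ is the regret bound of EXP4 \citep{ACFS} run on the steps of $C$ alone. Our central quantity is
\begin{equation}\label{eq:D}
D(b)=\min\Big\{|C_0|+\sum_{i\ge1}\rho(C_i)\;:\;[N]=C_0\sqcup C_1\sqcup C_2\sqcup\cdots,\quad \rho(C_i)\le b\text{ for all }i\ge1\Big\}.
\end{equation}
It is the least cost of learning the model in separate groups when no group may cost more than $b$. The steps of $C_0$, which may be empty, are given up at unit cost.

Our goal is to find the best regret against a model that is compatible with regret $b$ against constant policies. The lower bounds need only a weak form of this constraint. Call an algorithm \emph{$b$-safe} if its expected dynamic regret is at most $b$ whenever arm $K$ is optimal at every step.

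\section{Algorithm}

Our algorithm, \alg, applies to any countable set of policies with a prior $w$. It also receives a budget $b\ge\sqrt{KN}$ and $\omega$ partitions of $[N]$, called \emph{layers}. The parts of a layer are called \emph{groups} and are named by elements of $[N]$. The layers need not be known in advance: at step $n$ the algorithm only needs the name of the group containing $n$ in each layer. We set
\[
H=\lceil\log_2(4\omega N)\rceil,\qquad p=\frac1{16\omega H},\qquad m=1+32\omega H^2,\qquad \kappa=40m\omega H .
\]

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\FOR{episodes $s=1,2,\ldots$, until step $N$ has been played}
\STATE Set $b_s=2^{s-1}b$. Reset learners $0,\ldots,m-1$ and set their scores $\widehat G^i$ to $0$.
\STATE Draw an independent mask for each challenger $i\ge1$.
\REPEAT
\STATE Move to the next step $n$. The main learner draws a proposal $A_n^0$.
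\STATE Each awake challenger draws a proposal $A_n^i$. The others set $A_n^i=A_n^0$.
\STATE Draw $I_n$ uniformly from $\{0,\ldots,m-1\}$ and play $A_n=A_n^{I_n}$.
\STATE Add $m\,r_n(A_n)$ to $\widehat G^{I_n}$. The awake learners update using \eqref{eq:est}.
\UNTIL{$\widehat G^i-\widehat G^0\ge5m\kappa b_s$ for some $i$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The \alg\ algorithm}

Algorithm~\ref{alg:main} runs a main learner, with index $0$, and $m-1$ challengers. Its components are as follows.

\paragraph{Masks.} A challenger picks a layer uniformly at random and, independently, a rate $\alpha_i$ uniformly from $\{1,2^{-1},\ldots,2^{1-H}\}$. Its mask contains each group of that layer independently with probability $\alpha_i$. The challenger is \emph{awake} in the first $\lfloor\alpha_iN/p\rfloor$ steps of the episode that lie in a group of its mask. The main learner is always awake and has $\alpha_0=1$.

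\paragraph{Experts.} An expert $\xi$ assigns policies to some of the $\omega N$ group names. At step $n$ it follows the policy assigned to a group containing $n$, taking the first such layer if there are several. If there is none, it recommends arm $1$ when used by the main learner, and $A_n^0$ when used by a challenger. Let $\xi_n$ be its recommendation. Under the prior $W$, each name independently receives a policy drawn from $w$ with probability $1/(2\omega N)$, and no policy otherwise. Let $d(\pi)=1+\ln(1/w(\pi))$, and let $d(\xi)$ be the sum of $d(\pi)$ over the assignments of $\xi$. Then
\begin{equation}\label{eq:prior}
\ln(1/W(\xi))\le1+H\,d(\xi).
\end{equation}

\paragraph{Learners.} Each learner runs EXP4 with implicit exploration \citep{Neu} on its awake steps. Learner $i$ uses the rate $\eta_i=b_s/(\alpha_iKN)$. It draws an expert with probability proportional to $W(\xi)\exp(-\eta_i\sum_t\widehat\ell^{\,i}_t(\xi_t))$, where $t$ ranges over its earlier awake steps in the episode, and proposes that expert's arm. With $P_n^i$ the distribution of the proposal, the estimates are
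\begin{equation}\label{eq:est}
\widehat\ell^{\,i}_n(a)=\frac{(1-r_n(a))\,\one\{I_n=i,\ A_n^i=a\}}{P_n^i(a)/m+\eta_i}.
\end{equation}

\subsection{Regret of \alg}

A \emph{description} of $u\in[K]^N$ is a partition $\cP$ of $[N]$ into groups, possibly from different layers, together with a policy $\pi_c$ that agrees with $u$ on $c$ for each $c\in\cP$. Write $d_c=d(\pi_c)$, $\dsum=\sum_cd_c$ and $\dmax=\max_cd_c$.

\begin{theorem}\label{thm:main}
For every $b\ge\sqrt{KN}$, every $u$ and every description of $u$, \alg\ satisfies
\[
\E[R_N(u)]\le O(\omega^4H^7)\left(b+\sqrt{KN\dsum}+\frac{KN\dmax}{b}\right).
\]
\end{theorem}

EXP4 tuned to the same budget would have $\dsum$ in place of $\dmax$ in the last term.

\subsection{Optimal trade-offs}

In the next two theorems we assume $N\ge K$. Both lower bounds use the same explicit decoder. Let $L$ be the smallest even integer with $L\ge174q+\log_2(20N)$, and identify $[K]$ with $\mathbb Z_K$, so that arm $K$ is zero. Lemma~\ref{lem:hash} gives an alphabet $\Sigma$ with $\log|\Sigma|=O((q+\log N)\log^2N)$ and maps $\chi_\sigma:[N]\to\mathbb Z_K$ whose values are uniform and $L$-wise independent when $\sigma$ is uniform on $\Sigma$. The \emph{hash decoder} is
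\begin{equation}\label{eq:hash}
\pi_z(n)=\sum_{v\in e_n}\chi_{z_v}(n)\pmod K .
\end{equation}

\begin{theorem}\label{thm:char}
Consider $M$ models whose access patterns are arbitrary and known in advance. Let $D_j$ be the function \eqref{eq:D} of model $j$, and let $b\ge\sqrt{KN}$.
\begin{enumerate}
\item[(i)] For any decoders, a single algorithm has expected regret $\widetilde O(b)$ against every constant policy and, for all $j$, expected regret $\widetilde O(b+D_j(b))$ against every policy of model $j$.
\item[(ii)] Suppose that model $j$ uses the hash decoder. For every $b$-safe algorithm there is a Bernoulli instance in which some policy of model $j$ is optimal at every step and the expected dynamic regret is at least $c_0D_j(b)/\log N-2b$.
\end{enumerate}
\end{theorem}

For polylogarithmic $q$ and $M$, this identifies the whole Pareto frontier. Indeed, suppose that an algorithm has worst-case regrets $R_1,\ldots,R_M$ under hash decoders, and put $b=\max\{\sqrt{KN},\min_jR_j\}$. Every model contains the constant policies, so the algorithm is $b$-safe, and $R_j=\Omega(\sqrt{KN})$ by the standard lower bound \citep{ACFS}. Part (ii) then gives $b+D_j(b)=O(R_j\log N)$ for all $j$. By part (i), the frontier is therefore the curve
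\[
b\mapsto\big(b+D_1(b),\ldots,b+D_M(b)\big),\qquad b\ge\sqrt{KN},
\]
up to logarithmic factors. In particular, the minimax regret of a single model is of order $\sqrt{KN}+D(\infty)$, since the constraint in \eqref{eq:D} is void for $b\ge D(\infty)$. Adaptation is free exactly when $D(\sqrt{KN})$ is no larger than this, again up to logarithmic factors.

The next theorem gives the frontier in closed form for a direct generalization of switching sequences. Here the algorithm does not know the contexts in advance. A context consists of $x_n\in[X]^q$, where $X\ge2$ is a power of two, and a decoder $f_n:\Sigma^q\to[K]$. Tables $z_1,\ldots,z_q:[X]\to\Sigma$ define the policy
\[
\pi_z(n)=f_n\big(z_1(x_{n,1}),\ldots,z_q(x_{n,q})\big).
\]
This is a model with cells $[q]\times[X]$. The number of \emph{pieces} of $z_j$ is one plus the number of $x$ with $z_j(x)\ne z_j(x+1)$. For $B\ge1$ and $\mathbf S=(S_1,\ldots,S_q)\in[X]^q$, let
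\[
\Phi_B(\mathbf S)=\sqrt B\,\max_{J\subseteq[q]}\Big(\prod_{j\in J}\frac{S_j}{B}\Big)^{1/(|J|+1)} .
\]

\begin{theorem}\label{thm:tables}
Let $B\ge1$ and $b=\sqrt{KNB}$.
\begin{enumerate}
\item[(i)] A single algorithm has $\E[R_N(\pi_z)]=\widetilde O_q\big(\Phi_B(\mathbf S)\sqrt{KN}\big)$ for all contexts, all $\mathbf S$, and all tables with at most $S_1,\ldots,S_q$ pieces.
\item[(ii)] For every $\mathbf S$ there are $x_1,\ldots,x_N$ such that, with the hash decoder, every $b$-safe algorithm has expected dynamic regret at least
\[
c_0\min\Big\{\Phi_B(\mathbf S)\sqrt{KN},\ \frac{N}{\sqrt{q\ln(2X)}}\Big\}-2b
\]
on a Bernoulli instance whose optimal arms are given by tables with at most $S_1,\ldots,S_q$ pieces.
\end{enumerate}
\end{theorem}

Under the hash decoder, arm $K$ is the policy of a tuple of constant tables. Thus (ii) applies to any algorithm with regret at most $b$ for $\mathbf S=(1,\ldots,1)$. Taking $B=1$ and all $S_j=S$ gives $\Phi=S^{q/(q+1)}$, which is at least $S/e$ once $q\ge\ln S$. Switching sequences are the case $q=1$, $x_n=n$, $\Sigma=[K]$. For $q=2$,
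\[
\Phi_1(S_1,S_2)=\max\big\{\sqrt{S_1},\ \sqrt{S_2},\ (S_1S_2)^{1/3}\big\},
\]
while EXP4 with known $\mathbf S$ has regret $\widetilde O(\sqrt{KN(S_1+S_2)})$. For long horizons, adaptation therefore has a price precisely in the range $\sqrt{S_1}\ll S_2\ll S_1^2$.

\section{Analysis}

We prove Theorem~\ref{thm:main} in Sections~\ref{sec:useful}--\ref{sec:R12}, the other upper bounds in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}.

\subsection{Useful lemmas}\label{sec:useful}

Fix an episode $s$ and condition on the history before it. In this subsection we let the episode run until step $N$, ignoring its stopping rule. This process agrees with the real one until the real episode ends. Sums over $t\le n$ start at the beginning of the episode. Let $\widehat G_n^i$ be the score after step $n$, and let
\[
\Gamma_n^i=\sum_{t\le n}\big(g_t(A_t^i)-g_t(A_t^0)\big)
\]
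be the gain of learner $i$ over the main learner. The first lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:ix}
With probability at least $1-3me^{-6H}$, for all learners $i$, steps $n$ and experts $\xi$,
\begin{align}
\sum_{t\le n:\ i\text{ awake}}\big(g_t(\xi_t)-g_t(A_t^i)\big)&\le\frac{2H\,d(\xi)\,\alpha_iKN}{b_s}+\kappa b_s,\label{eq:ix}\\
\big|\widehat G_n^i-\widehat G_n^0-\Gamma_n^i\big|&\le\kappa b_s.\label{eq:score}
\end{align}
\end{lemma}

Fix a description of $u$, and set
\[
\gamma=48m\kappa\omega H,\qquad G=\gamma\Big(\sqrt{KN\dsum}+\frac{KN\dmax}{b}\Big).
\]
The next lemma says that, however an advantage of $G$ is spread over the groups, a random mask has a fair chance of containing a part that pays for its own learning.

\begin{lemma}\label{lem:sample}
Suppose that $b_s\le\sqrt{KN\dsum}$, and let $(y_c)_{c\in\cP}$ be real numbers with sum at least $G$. With probability at least $p$, a random mask with rate $\alpha$ covers at most $\alpha N/p$ steps and contains a family $\cP'\subseteq\cP$ with
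\begin{equation}\label{eq:net}
\sum_{c\in\cP'}\Big(y_c-\frac{2Hd_c\,\alpha KN}{b_s}\Big)\ge6m\kappa b_s .
\end{equation}
\end{lemma}

\begin{proof}
Discard the groups with $y_c<Gd_c/(2\dsum)$. The remaining values are positive and sum to at least $G/2$. Sort them as $y_{(1)}\ge y_{(2)}\ge\cdots$. Since $\sum_{j\le N}1/j\le H$, some $j$ has $jy_{(j)}\ge G/(2H)$. Among the top $j$ groups, $k\ge j/\omega$ belong to one layer. Call this family $\cP_1$. Its members satisfy
\begin{equation}\label{eq:yc}
y_c\ge\max\Big\{\frac{G}{2\omega Hk},\ \frac{Gd_c}{2\dsum}\Big\}.
\end{equation}
The number $\beta=\max\{1/k,\gamma b_s/G\}$ lies in $[1/N,1]$, so one of the available rates $\alpha$ lies in $[\beta,2\beta]$. For this rate and $c\in\cP_1$,
\[
\frac{2Hd_c\alpha KN}{b_s}\le4H\max\Big\{\frac{KN\dmax}{kb},\ \frac{\gamma d_cKN}{G}\Big\}
\le\frac{4H}{\gamma}\max\Big\{\frac Gk,\ \frac{Gd_c}{\dsum}\Big\}\le\frac{y_c}2 .
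\]
The second inequality uses the definition of $G$. The third uses \eqref{eq:yc} and $\gamma\ge16\omega H^2$.

The mask has this layer and this rate with probability $1/(\omega H)$. Given that, let $\cP'$ consist of the groups of $\cP_1$ in the mask. Its size is binomial with mean $\alpha k\ge1$, so the Paley--Zygmund inequality gives $|\cP'|\ge\alpha k/2$ with probability at least $1/8$. In that case the left side of \eqref{eq:net} is at least
\[
\frac{\alpha k}{2}\cdot\frac{G}{4\omega Hk}\ge\frac{\gamma b_s}{8\omega H}=6m\kappa b_s .
\]
Hence \eqref{eq:net} holds with probability at least $2p$. Given its layer and rate, a mask covers $\alpha N$ steps on average. By Markov's inequality it covers more than $\alpha N/p$ steps with probability at most $p$.
\end{proof}

Let $n^*$ be the first step at which $\sum_{t\le n^*}(g_t(u_t)-g_t(A_t^0))\ge G$, if there is one, and put
\begin{equation}\label{eq:defy}
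y_c=\sum_{t\le n^*,\ t\in c}\big(g_t(u_t)-g_t(A_t^0)\big).
\end{equation}
The main learner's proposals depend only on its own random draws, the indices $I_t$ and the reward vectors. Because the adversary is oblivious, $n^*$ and $(y_c)$ are therefore independent of the masks. So if $b_s\le\sqrt{KN\dsum}$, the probability that $n^*$ exists and no mask satisfies the conclusion of Lemma~\ref{lem:sample} for \eqref{eq:defy} is at most $(1-p)^{m-1}\le e^{-2H}$.

\subsection{Preliminaries to the proof of Theorem~\ref{thm:main}}

Scores lie in $[0,mN]$, so episode $s$ can trigger a restart only if $2^{s-1}\le N$. Hence there are at most $H$ episodes. Let $\cE$ be the event that, in every episode, the conclusion of Lemma~\ref{lem:ix} holds and the masks do not fail in the way just described. Its complement has probability at most $H(3me^{-6H}+e^{-2H})\le1/N$.

Since $I_n$ is uniform and independent of the current proposals, $\E[R_N(u)]=\E[R^{(1)}+R^{(2)}]$, where
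\[
R^{(1)}=\sum_{n=1}^N\big(g_n(u_n)-g_n(A_n^0)\big),\qquad
R^{(2)}=\frac1m\sum_{i=1}^{m-1}\sum_{n=1}^N\big(g_n(A_n^0)-g_n(A_n^i)\big).
\]
We always have $R^{(1)}+R^{(2)}\le N$, so the complement of $\cE$ contributes at most $1$.

\subsection{Bounding $R^{(1)}$ and $R^{(2)}$}\label{sec:R12}

In the next two lemmas, $s$ ranges over the episodes that occur.

\begin{lemma}\label{lem:R1}
On $\cE$, $R^{(1)}\le H(G+1)+\kappa\sum_sb_s$.
\end{lemma}

\begin{proof}
If $b_s>\sqrt{KN\dsum}$, apply \eqref{eq:ix} to the main learner and the expert given by the description of $u$. The episode contributes at most $2H\sqrt{KN\dsum}+\kappa b_s\le G+\kappa b_s$.

Now let $b_s\le\sqrt{KN\dsum}$. If $n^*$ does not exist, the episode contributes less than $G$. Otherwise some challenger $i$ has a mask as in Lemma~\ref{lem:sample}, and it is awake at every step that the mask covers. Consider the expert that assigns $\pi_c$ to each $c\in\cP'$ and nothing else. It follows $u$ on these groups and the main learner elsewhere. By \eqref{eq:ix} and \eqref{eq:net}, $\Gamma^i_{n^*}\ge(6m-1)\kappa b_s$. By \eqref{eq:score}, the stopping rule is met at $n^*$. The real episode thus ends no later than $n^*$ and contributes at most $G+1$.
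\end{proof}

\begin{lemma}\label{lem:R2}
On $\cE$, $R^{(2)}\le2\kappa b-\kappa\sum_sb_s$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:ix} to the empty expert shows that $\Gamma_n^i\ge-\kappa b_s$ for every challenger. If episode $s$ triggers a restart at step $n$, then \eqref{eq:score} gives $\Gamma_n^i\ge4m\kappa b_s$ for some $i$. With $s'$ the last episode, we obtain
\[
R^{(2)}\le\kappa\sum_{s\le s'}b_s-4\kappa\sum_{s<s'}b_s .
\]
The claim follows from $b_{s'}=b+\sum_{s<s'}b_s$.
\end{proof}

Adding the two bounds gives $\E[R_N(u)]\le H(G+1)+2\kappa b+1$. Since $\kappa\le\gamma=O(\omega^4H^6)$, this proves Theorem~\ref{thm:main}.

\subsection{The upper bounds in Theorems~\ref{thm:char} and~\ref{thm:tables}}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:char}(i)]
For each model $j$, fix a partition attaining $D_j(b)$, and let $R_j=b+D_j(b)$. If $n$ lies in a part $C\ne C_0$ of this partition, put $\theta_n^j=\rho(C)/|C|$. On $C_0$ put $\theta_n^j=0$. Define
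\[
\phi_n=\frac1N+\sum_{j=1}^M\frac{\theta_n^j}{R_j},\qquad\text{so that}\qquad\sum_n\phi_n\le M+1 .
\]
Split $[N]$ into the sets $T_\tau=\{n:\tau/2<\phi_n\le\tau\}$, where $\tau$ ranges over the integer powers of two. Only $O(\log(MN))$ of them are nonempty, and $\tau|T_\tau|\le2(M+1)$.

On each $T_\tau$ run a separate copy of \alg\ with horizon $|T_\tau|$ and budget $b$. Its $M+1$ layers are the partition with one part and the restrictions of the $M$ chosen partitions. The prior is the uniform mixture of $M+1$ distributions. One is uniform on constant policies. The one for model $j$ starts with a fixed symbol in all cells and independently redraws each cell uniformly with probability $1/(2|V|)$. For some $\Lambda=O(\log(MqN|\Sigma|))$, constant policies then have $d(\pi)\le\Lambda$, and any $\pi_z$ agrees on a nonempty set $C$ with a policy that has $d(\pi)\le\Lambda|V(C)|$.

For a constant comparator, Theorem~\ref{thm:main} with the one-part layer gives regret $\widetilde O(b)$ on each $T_\tau$. For a policy $\pi_z$ of model $j$, first replace its recommendations on $C_0$ by a fixed arm. This costs at most $|C_0|\le R_j$. Describe the resulting sequence by the partition of model $j$. Any part $C\ne C_0$ that meets $T_\tau$ has $\rho(C)/|C|\le\tau R_j$, and so
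\[
K|V(C)|=\rho(C)^2/|C|\le\tau R_j\,\rho(C).
\]
These parts satisfy $\rho(C)\le b$ and $\sum_C\rho(C)\le R_j$. Using also $K|T_\tau|\le b^2$, we get
\[
K|T_\tau|\dsum\le\Lambda\big(b^2+2(M+1)R_j^2\big),\qquad
K|T_\tau|\dmax\le\Lambda\big(b^2+2(M+1)bR_j\big).
\]
Theorem~\ref{thm:main} bounds the regret on $T_\tau$ by $\widetilde O(R_j)$. Summing over $\tau$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tables}(i)]
Use one layer for each $q$-tuple of dyadic side lengths, grouping the steps by the dyadic box that contains $x_n$. Thus $\omega=(1+\log_2X)^q$. Under the prior the tables are independent. Each starts with a uniform symbol, and each later entry is redrawn uniformly with probability $1/X$ and otherwise repeats its predecessor. A table with at most $k$ pieces has probability at least $e^{-1}(X|\Sigma|)^{-k}$.

Let $k=\sqrt B\,\Phi_B(\mathbf S)\ge B$ and $J=\{j:S_j>k\}$. Partition the $j$th axis into the maximal dyadic intervals on which $z_j$ has at most $k$ pieces. For $j\notin J$ there is one interval. For $j\in J$, the parent of any proper interval of the partition contains at least $\lfloor k\rfloor\ge k/2$ switches. Each level has at most $2S_j/k$ such parents, so there are at most $4(S_j/k)\log_2X$ intervals.

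The products of these intervals give a description of $\pi_z$ with $\dmax=\widetilde O_q(k)$. The definition of $\Phi_B$ gives $(k/B)^{|J|+1}\ge\prod_{j\in J}(S_j/B)$, that is, $\prod_{j\in J}(S_j/k)\le k/B$. So there are $\widetilde O_q(k/B)$ groups, and $\dsum=\widetilde O_q(k^2/B)$. Each of the three terms in Theorem~\ref{thm:main} is now $\widetilde O_q(k\sqrt{KN/B})=\widetilde O_q(\Phi_B(\mathbf S)\sqrt{KN})$.
\end{proof}

\subsection{The lower bounds in Theorems~\ref{thm:char} and~\ref{thm:tables}}\label{sec:lower}

Fix an access pattern and $b\ge\sqrt{KN}$. For $\Delta\in(0,1]$, call $T\subseteq[N]$ \emph{$\Delta$-hard} if
\begin{equation}\label{eq:hard}
K|V(C)|\ge\Delta^2|C|\qquad\text{for all }C\subseteq T\text{ with }\Delta|C|\le b .
\end{equation}
The inequality on the left says that $\rho(C)\ge\Delta|C|$. With gaps of order $\Delta$, no set that the learner can afford to explore would repay the cost of learning it. Let $h$ be the supremum of $\Delta|T|$ over all such pairs. Singletons are $1$-hard, so $h\ge1$.

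\begin{lemma}\label{lem:dual}
$D(b)\le2h\log_2(2N)$.
\end{lemma}

\begin{proof}
Start with $T=[N]$, and repeat the following phase while $|T|>2h$. Fix $\Delta=2h/|T|$. As long as $T$ has a subset $C$ violating \eqref{eq:hard}, remove it and make it a part. Each such part has $\rho(C)<\Delta|C|\le b$, so the parts of one phase cost at most $2h$ in total. What remains is $\Delta$-hard and hence has size at most $h/\Delta$, which is half the size at the start of the phase. There are therefore at most $\log_2N$ phases. The final remainder has at most $2h$ steps and serves as $C_0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $T$ be $\Delta$-hard, and use the hash decoder. For every $b$-safe algorithm there are $z\in\Sigma^V$ and a Bernoulli instance in which $\pi_z$ is optimal at every step and $\E[R_N(\pi_z)]\ge\Delta|T|/2048-2b$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\Delta/64$. In all instances below, every arm has mean $1/2$ outside $T$, and arm $K$ has mean $1/2+\varepsilon$ on $T$. In the null instance, the other arms have mean $1/2$ on $T$. In instance $z$ they have means
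\[
g_n(a)=\tfrac12+4\varepsilon\big(\one\{\pi_z(n)=a\}-1/K\big),\qquad n\in T,\ a\ne K .
\]
Then $\pi_z(n)$ is always optimal in instance $z$. If $n\in T$ and $\pi_z(n)\ne K$, playing $K$ costs at least $\varepsilon$.

Let $Q=\{n\in T:A_n\ne K\}$ and $F=\{|Q|\le10b/\varepsilon\}$. In the null instance, arm $K$ is always optimal and the regret is $\varepsilon|Q|$. By safety and Markov's inequality, $F$ has probability at least $0.9$ there.

Fix any trajectory of arms and observed rewards in $F$. Its likelihood ratio between instance $z$ and the null instance is $\cL_Q$, where for $C\subseteq Q$ we define
\[
\cL_C=\prod_{n\in C}(1+Y_n),\qquad Y_n=8\varepsilon\,(2r_n(A_n)-1)\big(\one\{\pi_z(n)=A_n\}-1/K\big).
\]
Draw $z$ uniformly from $\Sigma^V$, keeping the trajectory fixed. We claim that $\E_z\cL_Q\ge0.9$.

Take a nonempty $C\subseteq Q$. Since $|C|\le640b/\Delta$, it has a subset of size $\min\{|C|,\lfloor b/\Delta\rfloor\}\ge|C|/1280$. Applying \eqref{eq:hard} to this subset gives $|V(C)|\ge\Delta^2|C|/(1280K)$. Each step reads at most $q$ cells. So there is a cell $v$ for which $C_v=\{n\in C:v\in e_n\}$ satisfies
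\[
1\le|C_v|\le\frac{q|C|}{|V(C)|}\le\frac{1280qK}{\Delta^2}.
\]
Condition on all cells other than $v$. This fixes the positive number $\cL_{C\setminus C_v}$. By \eqref{eq:hash}, the arms $(\pi_z(n))_{n\in C_v}$ are still uniform and $L$-wise independent. Hence $(Y_n)_{n\in C_v}$ are $L$-wise independent and centered, with $|Y_n|\le1/8$. Each has variance at most $64\varepsilon^2/K=\Delta^2/(64K)$, so their variances sum to at most $20q$. Lemma~\ref{lem:product} and the choice of $L$ give
\[
\E_z\cL_C\ge\big(1-2^{1-L}e^{120q}\big)\,\E_z\cL_{C\setminus C_v}\ge\Big(1-\frac1{10N}\Big)\E_z\cL_{C\setminus C_v}.
\]
Starting from $C=Q$ and repeating at most $N$ times proves the claim.

The claim holds for every trajectory in $F$, so $F$ has probability at least $0.81$ in the instance with random $z$. Each $\pi_z(n)$ is uniform. By Markov's inequality, with probability at least $1/3$ at least $|T|/4$ steps of $T$ have $\pi_z(n)\ne K$. Both events occur with probability at least $0.81-2/3>1/8$, and then the regret is at least $\varepsilon|T|/4-10b$. Dynamic regret is never negative, so its average over $z$ is at least $\Delta|T|/2048-2b$.
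\end{proof}

Theorem~\ref{thm:char}(ii) follows from Lemmas~\ref{lem:dual} and~\ref{lem:lower} by taking a hard pair with $\Delta|T|\ge h/2$.

\begin{proof}[Proof of Theorem~\ref{thm:tables}(ii)]
Draw the $x_n$ independently and uniformly from $\prod_j[S_j]$. For $k\ge1$, there are at most $X^{qk}$ products $\prod_jU_j$ with $U_j\subseteq[S_j]$ and $1\le|U_j|\le k$. The number of steps with $x_n$ in a given product is binomial, with mean $\mu\le N\prod_j\min\{1,k/S_j\}$. By Chernoff's bound it exceeds $2\mu+t$ with probability at most $e^{-t}$. Take $t=2qk\ln(2X)$. Since $\sum_{k\ge1}(4X)^{-qk}<1$, a union bound shows that some choice of contexts satisfies
\begin{equation}\label{eq:expand}
|C|\le2N\prod_{j\in J}\frac{|V(C)|}{S_j}+2q|V(C)|\ln(2X)\qquad\text{for all }C\subseteq[N],\ J\subseteq[q].
\end{equation}

Write $\Phi=\Phi_B(\mathbf S)$, and let $J$ attain the maximum in its definition. If $J$ is empty, then $\Phi\sqrt{KN}=b$ and there is nothing to prove. Otherwise $\Phi^2(\Phi\sqrt B)^{|J|-1}=\prod_{j\in J}S_j$. Set
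\[
\Delta=\tfrac14\min\big\{\Phi\sqrt{K/N},\ (q\ln(2X))^{-1/2}\big\}.
\]
Suppose that some $C$ violates \eqref{eq:hard}. Then $|V(C)|<\Delta^2|C|/K\le\Delta b/K\le\Phi\sqrt B$, and \eqref{eq:expand} gives
\[
K<\frac{\Delta^2|C|}{|V(C)|}\le\frac{2\Delta^2N(\Phi\sqrt B)^{|J|-1}}{\prod_{j\in J}S_j}+2\Delta^2q\ln(2X)\le\frac K8+\frac18,
\]
a contradiction. So $[N]$ is $\Delta$-hard, and Lemma~\ref{lem:lower} gives the bound. Only the first $S_j$ entries of $z_j$ are read, so $z_j$ can be taken to have at most $S_j$ pieces.
\end{proof}

\subsection{Technical lemmas}

Low-degree approximation of products is a standard way to exploit limited independence \citep[e.g.,][]{GMRTV}. We need the following one-sided form.

\begin{lemma}\label{lem:product}
Let $L$ be even. Let $Y_1,\ldots,Y_k$ be $L$-wise independent and centered, with $|Y_i|\le1/8$ and $\sum_i\E Y_i^2\le\nu$. Then $\E\prod_i(1+Y_i)\ge1-2^{1-L}e^{6\nu}$.
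\end{lemma}

\begin{proof}
Let $\psi(x)=\sum_{j<L}x^j/j!$. For all real $x$,
\[
e^x\ge\psi(x)\ge e^x-2^{-L}(e^{2x}+e^{-2x}).
\]
The first inequality is Taylor's theorem with $L$ even. The second follows from $\sum_{j\ge L}|x|^j/j!\le2^{-L}e^{2|x|}$. Let $Z=\sum_i\ln(1+Y_i)$, and let $Z'$ be the same sum for fully independent variables with the same marginals. Since $\psi$ has degree less than $L$,
\[
\E e^Z\ge\E\psi(Z)=\E\psi(Z')\ge\E e^{Z'}-2^{-L}\big(\E e^{2Z'}+\E e^{-2Z'}\big).
\]
We have $\E e^{Z'}=1$. Also $(1+y)^{\pm2}\le1\pm2y+6y^2$ for $|y|\le1/8$, so $\E e^{\pm2Z'}\le e^{6\nu}$.
\end{proof}

\begin{lemma}\label{lem:hash}
For $2\le K\le N$ there is a family of maps $\chi_\sigma:[N]\to\mathbb Z_K$, $\sigma\in\Sigma$, that includes the zero map, has $\log|\Sigma|=O(L\log^2N)$, and has uniform $L$-wise independent values for uniform $\sigma$.
\end{lemma}

\begin{proof}
This is the usual polynomial construction. Write $K=p_1\cdots p_r$ as a product of primes, with $r\le\log_2N$. For each $i$, embed $[N]$ in a field of characteristic $p_i$ and size at most $Np_i$. Evaluate a uniformly random polynomial of degree less than $L$ there, and apply a fixed nonzero linear map to $\mathbb F_{p_i}$. By interpolation, the values are uniform and $L$-wise independent. Let $\sigma$ consist of $r$ independent such polynomials, and compose with a bijection $\prod_i\mathbb F_{p_i}\to\mathbb Z_K$ that sends zero to zero.
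\end{proof}

\section{Conclusions}

Adapting to an unknown number of switches is free because a switching sequence splits into pieces that are each cheap to learn. We have shown that, for policies that read few parameters per decision, such a splitting is also necessary in the worst case over decoders. Its cost determines the whole Pareto frontier and yields the rates $S^{q/(q+1)}\sqrt{KN}$.

Our results have three limitations. The algorithm maintains exponentially many experts, and we make no claim of computational efficiency. The two sides of Theorem~\ref{thm:char} differ by factors polynomial in $q$ and $M$, and its upper bound needs the access pattern in advance. Finally, a particular decoder, such as the sign of an inner product, may allow a better trade-off than the hash decoder.

\appendix
\section{Auxiliary proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ix}]
We follow the implicit exploration argument of \citet{Neu}. Fix a learner $i$ and drop its index. Let $\lambda=6H$ and $\ell_t=1-g_t$. Until the last paragraph, sums run over the learner's awake steps $t\le n$, of which there are at most $\alpha N/p$. Let $\E_t$ condition on the past, the masks and, if $i\ge1$, the proposal $A_t^0$. All expert recommendations at step $t$ are then fixed. Put
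\[
Z_t=m\big(1-r_t(A_t^i)\big)\one\{I_t=i\},\qquad U_t=\sum_a\widehat\ell_t(a).
\]
From \eqref{eq:est},
\[
\sum_aP_t(a)\widehat\ell_t(a)=Z_t-m\eta U_t,\qquad \sum_aP_t(a)\widehat\ell_t(a)^2\le mU_t .
\]
The exponential weights inequality for nonnegative losses, which follows from $e^{-x}\le1-x+x^2/2$, therefore gives for every $\xi$
\begin{equation}\label{eq:hedge}
\sum_tZ_t\le\sum_t\widehat\ell_t(\xi_t)+\frac{\ln(1/W(\xi))}{\eta}+\frac32m\eta\sum_tU_t .
\end{equation}

Let $\widetilde\ell_t(a)=Z_t/P_t(a)$ for $a=A_t^i$, and $\widetilde\ell_t(a)=0$ for the other arms. Then $\E_t\widetilde\ell_t(a)\le\ell_t(a)$ and
\[
\eta\widehat\ell_t(a)\le\frac{\eta\widetilde\ell_t(a)}{1+\eta\widetilde\ell_t(a)}\le\ln\big(1+\eta\widetilde\ell_t(a)\big).
\]
Hence $\E_te^{\eta\widehat\ell_t(a)}\le e^{\eta\ell_t(a)}$. At most one coordinate of $\widehat\ell_t$ is nonzero, so also $\E_te^{\eta U_t}\le e^{\eta K}$. It follows that
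\[
\sum_\xi W(\xi)\exp\Big(\eta\sum_t\big(\widehat\ell_t(\xi_t)-\ell_t(\xi_t)\big)\Big)\qquad\text{and}\qquad\exp\Big(\eta\sum_t(U_t-K)\Big)
\]
are nonnegative supermartingales starting at $1$. By Ville's inequality, both stay below $e^\lambda$ except with probability $2e^{-\lambda}$. Next, $Z_t\in[0,m]$ has mean $\ell_t(A_t^i)$ given the past and the current proposals. By the maximal Azuma--Hoeffding inequality, $\sum_t(\ell_t(A_t^i)-Z_t)\le m\sqrt{N\lambda}$ for all $n$, except with probability $e^{-2\lambda}$. Substituting these three bounds into \eqref{eq:hedge} gives
\[
\sum_t\big(g_t(\xi_t)-g_t(A_t^i)\big)\le\frac{2\ln(1/W(\xi))+\lambda}{\eta}+\frac32m\Big(\frac{b_s}{p}+\lambda\Big)+m\sqrt{N\lambda}.
\]
Now use \eqref{eq:prior}, $1/\eta\le b_s$ and $\sqrt N\le b_s$. The right side is at most
\[
\frac{2Hd(\xi)}{\eta}+\big(2+6H+m(24\omega H+9H+\sqrt{6H})\big)b_s\le\frac{2Hd(\xi)}{\eta}+\kappa b_s,
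\]
which is \eqref{eq:ix}.

Finally, the increments of $\widehat G^i$ lie in $[0,m]$ and have conditional means $g_t(A_t^i)$, at all steps of the episode. Except with probability $2e^{-2\lambda}$, we thus have $|\widehat G_n^i-\sum_{t\le n}g_t(A_t^i)|\le m\sqrt{N\lambda}\le\kappa b_s/2$ for all $n$. Applied to learners $i$ and $0$, this gives \eqref{eq:score}. The failure probability for one learner is at most $2e^{-\lambda}+3e^{-2\lambda}\le3e^{-\lambda}$, and a union bound over the $m$ learners completes the proof.
\end{proof}

\end{document}
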